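# Covered Edges and the Limits of Active Hypothesis Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete list of conditional independencies determines a causal DAG only up to Markov equivalence. Active Hypothesis Analysis (AHA) selects among candidate DAGs by asking noisy pairwise reachability questions chosen by information gain. We study how far its query budget can be improved when the equivalence class is known and answers are flipped independently with a fixed probability $\eta\in(0,1/2)$. Let $d$ be the number of variables and $\nu$ the largest number of covered edges in a member of the class. On every class, identifying the target with error $\beta\le 1/(3d)$ takes $\Theta_\eta(\nu\log(1/\beta))$ questions. A polynomial-time controller attains this bound using at most $d^2$ partial hypotheses. With adaptive stopping, we determine the optimal expected cost at every target up to an additive $O_\eta(\nu\log d)$. We also construct classes on which AHA needs $\Omega(\nu^2)$ questions while $O_\eta(\nu\log\nu)$ suffice, even though its pool is the whole class and its likelihood is exact.

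## 1 Introduction

When a premise admits several interpretations, a reasoner can ask local questions on which they disagree. AHA (Anonymous, 2027) applies this idea to premises describing correlations and conditional independencies. It keeps a posterior over $n$ candidate DAGs and asks whether one variable affects another, choosing the pair by expected information gain.

Theorem 2 of that paper gives a sufficient budget of order $\alpha^{-1}\log(n/\beta)$ at fixed noise and posterior threshold. Here $\alpha$ bounds from below the probability that a question separates the target from any given rival. Exploration at rate $\varepsilon$ guarantees $\alpha\ge\varepsilon/[d(d-1)]$. The theorem also requires the target to be in the pool, and ensuring this can take $d!$ candidates. We ask: *for a given premise, how many questions are needed, and does information gain achieve that number?*

**Findings.** The answer depends on covered edges, which are the edges that can be reversed individually without changing the independencies. Each covered edge of the target needs its own evidence. In particular, when the pool is the whole class, some target has $\alpha\le1/\nu$ under every query policy. The coverage bound can therefore give no better than $\nu\log(n/\beta)$.

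We replace the number of candidates $n$ in this expression by the number of variables $d$. Since $\log n$ can be of order $\nu\log d$, this saves up to a factor of order $\nu$. A better analysis of AHA cannot give the same guarantee, because AHA itself can need $\Omega(\nu^2)$ questions when $d$ is polynomial in $\nu$.

**Contributions.** For a known class and symmetric response noise, **(1)** we prove a lower bound for every controller and every target. **(2)** We give a fixed-budget controller that matches the worst-target bound up to a factor depending only on $\eta$, whenever $\beta\le1/(3d)$. **(3)** We give a stopping rule that attains the exact leading constant at every target. **(4)** We prove a nearly quadratic separation between AHA and this controller on full Markov equivalence classes.

## 2 Related Work: Noisy Search and Causal Orientation

**General candidate sets.** Chernoff (1959) determines the leading cost of sequential testing for a fixed set of hypotheses as the error tends to zero. Our bounds are uniform over classes, including exponentially large ones. General noiseless bounds (Hegedüs, 1995) multiply an extended teaching dimension, here at least $\nu$, by roughly $\log n$. Greedy splitting is known to be suboptimal for specially designed candidate sets or priors (Dasgupta, 2004; Li et al., 2020). In our example only the graph is designed: the prior is uniform over its entire class, and all reachability questions are available.

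**Sorting and tree search.** For a complete graph, our problem is noisy sorting (Feige et al., 1994; Gu & Xu, 2023). For a path it is noisy binary search (Burnashev & Zigangirov, 1974), and for a tree it is search with edge queries (Dereniowski et al., 2019). We give one bound for all equivalence classes, without improving the constants in these special cases. Aigner et al. (1995) study noiseless edge queries for arbitrary acyclic orientations.

**Closest results.** Choo et al. (2022) characterize verification by covered edges. They recover a DAG with $O(\log d)$ times the number of noiseless single-vertex interventions needed to verify it. Greenewald et al. (2019) allow noisy interventions on trees. An intervention concerns all edges at a vertex, whereas our questions return one bit. A star, for example, needs one noiseless intervention but $d-1$ pairwise questions. Long et al. (2023) use language models as imperfect experts to reduce an equivalence class.

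**Borrowed tools.** Our weight update is the specialist update of Freund et al. (1997), analyzed with a square-root potential as in the AHA paper. Describing an equivalence class through maximal cliques follows Wienöbst et al. (2021). The count of vertices minus maximal cliques used in Appendix A.5 appears in Porwal et al. (2022).

## 3 Preliminaries: Identification within an Equivalence Class

**Task and checks.** The controller receives the essential graph of a Markov equivalence class $\mathcal M$ on $d$ variables, with $|\mathcal M|\ge2$. It must identify an unknown $G^\star\in\mathcal M$. A *check* $(u,v)$ asks whether $G^\star$ has a directed path from $u$ to $v$. A controller is *$\beta$-correct* if it stops almost surely and errs with probability at most $\beta$ for every target. Controllers may be adaptive and randomized.

**Assumption 1 (Symmetric responses).** *Given the history and the selected check, the response is wrong with probability $\eta$, where $0<\eta<1/2$ is known.*

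This is the response model of the AHA paper. Logarithms are natural, and
$$\gamma=1-2\eta,\qquad \lambda=\frac{\eta}{1-\eta},\qquad D_\eta=\gamma\log\frac1\lambda,\qquad b_\eta=2\sqrt{\eta(1-\eta)}.$$

**The AHA controller.** AHA starts from the uniform prior on its pool and updates by Bayes' rule. With probability $\varepsilon$ it asks a uniformly random check, and otherwise it maximizes information gain. If the less likely prediction for a check has posterior mass $p\le1/2$, the gain is $H_2(\eta+\gamma p)-H_2(\eta)$, where $H_2$ is binary entropy. The gain is strictly increasing in this *minority mass* $p$.

**Definition 1 (Covered-edge number).** *An edge $u\to v$ is covered if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. Let $\nu(G)$ count the covered edges of $G$, let $U(G)$ be the set of their endpoints, and put $\nu=\max_{G\in\mathcal M}\nu(G)$.*

A vertex is the head of at most one covered edge, since two tails would each be a parent of the other. Hence $\nu\le d-1$. For a complete skeleton, $\nu=d-1$. For a tree without v-structures, $\nu$ is the maximum degree.

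**Structural facts.** An orientation is *moral* if it is acyclic and every parent set is a clique. We use four published results.

- **(F1)** Reversing one edge of a DAG gives a member of the same class exactly when that edge is covered. If $G\ne H$ are equivalent, some covered edge of $G$ is reversed in $H$ (Chickering, 1995).
- **(F2)** The undirected edges of the essential graph form a chordal graph $\Gamma$. Restriction to $\Gamma$ is a bijection from $\mathcal M$ to the moral orientations of $\Gamma$ (Andersson et al., 1997).
- **(F3)** Fix a DAG $H$ and a vertex set $A$. Let $F$ consist of the equivalent DAGs that agree with $H$ on every edge with exactly one endpoint in $A$. Say that $F$ *decides* an edge if all its members orient it alike. The undecided edges form vertex-disjoint induced chordal subgraphs. Any moral orientations of these subgraphs, together with the decided edges, give a member of $F$ (Hauser & Bühlmann, 2012, Theorem 10 and Propositions 15–16, with targets $\{\varnothing,A\}$).
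- **(F4)** Given prescribed edge directions, one can in polynomial time decide whether a member of $\mathcal M$ has them, find such a member, and list the directions common to all such members (Meek, 1995).

By (F1), the bijection in (F2) preserves covered edges. A check on an edge asks for its direction, and our controllers check only edges of $\Gamma$. For the upper bounds we therefore identify $\mathcal M$ with the moral orientations of $\Gamma$.

## 4 Partial Hypothesis Tracking

**Locate, then orient.** The controller first finds $O(\nu)$ vertices containing $U(G^\star)$. It then orients all edges among those vertices, which determines $G^\star$ by (F1). The first step uses hypotheses that each describe only part of a DAG.

**Definition 2 (Partial hypotheses).** *Let $K$ be a maximal clique of $\Gamma$. Let $A$ be either $K$ or $K\setminus N(x)$, where $N(x)$ is the neighborhood of a vertex $x\notin K$, and require $|A|\ge2$. Define*
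$$F(K,A)=\{G\in\mathcal M:\ K\setminus A\subseteq\mathrm{Pa}_G(a)\subseteq K\text{ for every }a\in A\}.$$
*Let $\mathcal F$ be the family of nonempty sets of this form.*

A chordal graph has at most $d$ maximal cliques, so $|\mathcal F|\le d^2$.

**Lemma 1 (Refutation and support).**
*(a) If $F\in\mathcal F$ and $G\in\mathcal M\setminus F$, then $F$ decides some covered edge of $G$ in the opposite direction.*
*(b) For every covered edge $u\to v$ of $G\in\mathcal M$, some $F\in\mathcal F$ contains $G$ and satisfies $u,v\in U(H)$ for all $H\in F$.*

**Updating with abstentions.** Each $F$ acts as a *specialist*: it predicts on the edges it decides and abstains elsewhere. Weights start at one. Let $\mathcal A$ be the set of specialists predicting on the current check. Put $L_F(r)=1-\eta$ if $F$ predicted the response $r$, and $L_F(r)=\eta$ otherwise. For $F\in\mathcal A$, update
$$w_F\leftarrow w_F\,L_F(r)\,\frac{\sum_{F'\in\mathcal A}w_{F'}}{\sum_{F'\in\mathcal A}w_{F'}L_{F'}(r)}.\tag{1}$$
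Other weights are unchanged, so the total weight is conserved.

**Algorithm 1: Partial Hypothesis Tracking**

Set $R=\lceil 8\log(2d^2/\beta)/(1-b_\eta)\rceil$.

1. Run rounds $t=1,2,\dots$ until their total duration is at least $R$.
   - Start from any member of $\mathcal M$. While some covered edge has more specialist weight against it than for it, reverse that edge. Call the result $G_t$.
   - Check a uniformly random covered edge of $G_t$ and apply (1). This round has duration $1/\nu(G_t)$.
2. Let $U$ contain each vertex $v$ for which the rounds with $v\in U(G_t)$ have total duration at least $R/2$.
3. Orient $\Gamma[U]$ by noisy binary insertion, using at most $2R$ checks per vertex (Appendix A.3).
4. Return a member of $\mathcal M$ agreeing with that orientation. If an inconsistency arises, return any member.

**Examples and compute.** On a path, there is one specialist per edge, asserting that the source is an endpoint of that edge. Step 1 then searches for the source. On a complete graph, $U$ contains every vertex and step 3 sorts them.

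Within a round each edge is reversed at most once, because the weights are fixed. Together with (F4), this gives polynomially many arithmetic operations per check.

## 5 Analysis: Optimal Budgets and Information Gain

Assumption 1 holds throughout, and $0<\beta<1/2$. Appendix A contains all proofs.

### 5.1 A limit for every controller

**Lemma 2 (Disjoint evidence).** *For a covered edge $e$ of $G$, let $G^e$ be $G$ with $e$ reversed. Each reachability check distinguishes $G$ from at most one of the graphs $G^e$.*

Thus, when the pool is $\mathcal M$, every query policy has coverage $\alpha\le1/\nu(G^\star)$.

**Theorem 1 (Covered-edge lower bound).** *For every class, every $\beta$-correct controller and every $G\in\mathcal M$, the number $T$ of checks satisfies*
$$\mathbb E_G[T]\ \ge\ \frac{\nu(G)}{D_\eta}\log\frac1{2.4\beta}.\tag{2}$$

The proof applies a change of measure to each $G^e$ and adds the costs using Lemma 2.

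### 5.2 Attaining the limit

**Theorem 2 (Fixed budget).** *On every class, Algorithm 1 is $\beta$-correct and uses at most*
$$9\nu\left\lceil\frac{8\log(2d^2/\beta)}{1-b_\eta}\right\rceil\tag{3}$$
*checks. Consequently, for $\beta\le1/(3d)$ the optimal fixed budget is $\Theta_\eta(\nu\log(1/\beta))$, with constants independent of the class.*

The proof shows that each partial hypothesis containing the target is likely to contain $G_t$ for most of step 1. These guarantees hold over the same rounds, so all covered edges are located together. The bound (3) also holds when the conditional error probability is merely at most $\eta$.

At constant $\beta$, the term $\nu\log d$ cannot be reduced in general. For each random seed, $T$ checks give at most $2^T$ outputs, so $2^T\ge(1-\beta)|\mathcal M|$. For even $\nu\le\sqrt d$, a union of $\nu/2$ paths of nearly equal length has $\log|\mathcal M|=\Omega(\nu\log d)$. For $\nu>\sqrt d$, a clique on $\nu+1$ vertices plus isolated vertices does too.

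**Theorem 3 (Adaptive stopping).** *On every class there is a $\beta$-correct controller such that, simultaneously for all $G\in\mathcal M$,*
$$\mathbb E_G[T]\ \le\ \frac{\nu(G)}{D_\eta}\log\frac1\beta+O_\eta(\nu\log d).\tag{4}$$

This controller alternates Algorithm 1 with a sequential test of the proposed covered edges. Bounds (2) and (4) differ by $O_\eta(\nu\log d)$, uniformly in $\beta$.

### 5.3 When information gain falls short

**Theorem 4 (Quadratic lower bound for AHA).** *For every sufficiently large $m$ there is a class $\mathcal M$ on $d=m^9$ variables with $9m\le\nu\le19m$, and a set $\mathcal T\subseteq\mathcal M$ of at least $m!$ targets, with the following property.*

*Run AHA for $T<m(m-1)$ rounds with pool $\mathcal M$, the true noise level, any $\varepsilon\in[0,1]$ and any tie-breaking rule. Then, for every $G^\star\in\mathcal T$, its posterior satisfies*
$$\Pr\{\pi^{(T)}(G^\star)\le1/m!\}\ \ge\ 1-2/m.$$
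*Any rule that selects a DAG from the transcript succeeds with probability at most $2/m+1/m!$ on some target in $\mathcal T$.*

On this class, Algorithm 1 achieves error $1/d$ with $O_\eta(m\log m)$ checks.

The construction has $m$ stages, each with $m$ decoy branches. Each decoy holds more prior mass than the branch leading toward the target's source. Information gain therefore visits almost every decoy of a stage before entering the next stage. However, a single DAG can have many covered edges leaving only one of the branch points, which keeps $\nu$ linear in $m$.

**Limitations.** These results concern candidate selection in a known class, and do not address entailment accuracy or the behavior of any language model. By Proposition 1 of the AHA paper, identification requires responses that carry information beyond the premise. At constant $\beta$, our fixed-budget bounds for an individual class can differ by a factor of order $\log d$. Theorem 4 is asymptotic, and its graphs are far larger than those in Corr2Cause.

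## 6 Conclusion

At fixed noise and error at most $1/(3d)$, the covered-edge number determines the reachability-query budget of every Markov equivalence class up to constants. At most $d^2$ partial hypotheses suffice to attain that budget. Maximizing information gain over all complete hypotheses can require nearly its square.

## A Complete Proofs

### A.1 Disjoint evidence

*Proof of Lemma 2.* Let $e=(x\to y)$ be covered, and consider a check $(u,v)$.

Suppose $u\notin\{x,y\}$. A path from $u$ that uses $e$ enters $x$ from a parent of $x$. That vertex is also a parent of $y$, so the path can bypass $e$. The same holds for the covered edge $y\to x$ in $G^e$. The two graphs therefore give the same answer.

If $u=x$, no path from $u$ in $G^e$ uses $y\to x$, so the reversal can only change YES to NO. Symmetrically, if $u=y$ it can only change NO to YES.

If $G$ answers NO, a distinguished reversal must therefore have head $u$, and at most one covered edge does. If $G$ answers YES, fix a directed path from $u$ to $v$. A distinguished reversal must have tail $u$ and lie on this path, so it is the first edge of the path. ∎

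*Proof of Theorem 1.* Let $T_e$ count the checks asked that distinguish $G$ from $G^e$. The two response laws have relative entropy $D_\eta$ on these checks and zero on all others. The event that the output is $G$ has probability at least $1-\beta$ under $G$ and at most $\beta$ under $G^e$. The chain rule and data processing for stopped experiments (Kaufmann et al., 2016, Lemma 1) give
$$D_\eta\,\mathbb E_G[T_e]\ge(1-2\beta)\log\frac{1-\beta}{\beta}\ge\log\frac1{2.4\beta}.$$
Sum over the covered edges of $G$, using $\sum_eT_e\le T$ from Lemma 2. ∎

### A.2 Partial hypotheses

We first record a property of moral orientations.

**(E)** *If $K=\mathrm{Pa}(z)\cup\{z\}$ is not a maximal clique, then $z$ has an outgoing covered edge.*

To see this, fix a topological order and let $w$ be the first vertex outside $K$ adjacent to all of $K$. Since $w\notin\mathrm{Pa}(z)$, we have $z\to w$, and acyclicity gives $K\subseteq\mathrm{Pa}(w)$. Any other parent of $w$ would be an earlier vertex adjacent to all of $K$. Hence $\mathrm{Pa}(w)=K$.

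*Proof of Lemma 1.* (a) The definition of $F=F(K,A)$ prescribes exactly the directions of the edges with one endpoint in $A$, so (F3) applies. Form $H$ by orienting the decided edges as in $F$ and the others as in $G$. Induced subgraphs of a moral orientation are moral, so $H\in F$. Since $H\ne G$, (F1) gives a covered edge of $G$ reversed in $H$. This edge must be decided by $F$.

(b) Extend $u\to v$ to a maximal directed path $a_1\to\dots\to a_j$ of covered edges. Put $A=\{a_1,\dots,a_j\}$, $S=\mathrm{Pa}(a_1)$ and $K=S\cup A$. Then
$$\mathrm{Pa}(a_i)=S\cup\{a_1,\dots,a_{i-1}\}.\tag{5}$$
By (E) at $a_j$, the clique $K$ is maximal.

If $S$ is empty, then $A=K$. Otherwise let $p$ be the last vertex of the clique $S$. The edge $p\to a_1$ is not covered, and $S\setminus\{p\}\subseteq\mathrm{Pa}(p)$, so $p$ has a parent $x\notin S$. By morality, $x$ is adjacent to all of $S$. It is also a proper ancestor of every $a_i$. Hence $x\notin K$, and adjacency to $a_i$ would make it a parent of $a_i$, contradicting (5). Thus $A=K\setminus N(x)$.

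In both cases $G\in F(K,A)\in\mathcal F$. In any $H\in F(K,A)$, equation (5) holds once $A$ is listed in the order of $H$. Consecutive vertices of $A$ then form covered edges, so $A\subseteq U(H)$. ∎

### A.3 The fixed-budget guarantee

Call a specialist *correct* if all its predictions agree with the target. Call it *outvoted* on a check if it predicts there and its prediction has at most half the weight of the specialists that predict there.

**Lemma 3 (Tracking).** *Run (1) with at most $d^2$ specialists for a bounded number of rounds, with conditional response error at most $\eta$. Let $F$ be correct. Suppose $\alpha_t\ge0$ is determined by the history before round $t$, and that $F$ is outvoted on the next check with conditional probability at least $\alpha_t$. Then*
$$\Pr\Big\{\sum_t\alpha_t\ge R/2\Big\}\le\frac{\beta}{2d}.$$

*Proof.* Consider a check on which $F$ predicts. Let $p$ be the fraction of predicting weight that agrees with $F$, and put $z=\eta+\gamma p\le1-\eta$. A correct response multiplies $w_F^{-1/2}$ by $\sqrt{z/(1-\eta)}\le1$. A wrong response multiplies it by $\sqrt{(1-z)/\eta}\ge1$. The expected factor is therefore at most
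$$g(z)=\sqrt{(1-\eta)z}+\sqrt{\eta(1-z)}.$$
The function $g$ increases on $[0,1-\eta]$, and $g(1-\eta)=1$.

Put $c=(1-b_\eta)/4$. If $F$ is outvoted, then $z\le1/2$, so $g(z)\le\sqrt{1-2c}\le1-c$. Abstention leaves $w_F$ unchanged. Hence the expected factor in round $t$ is at most $1-c\alpha_t\le e^{-c\alpha_t}$.

It follows that $w_F^{-1/2}\exp(c\sum_t\alpha_t)$ is a nonnegative supermartingale starting at one. Total weight is conserved, so $w_F\le d^2$. Markov's inequality bounds the stated probability by $de^{-cR/2}\le\beta/(2d)$. ∎

*Proof of Theorem 2.*

**Size of $U$.** Every round of step 1 has duration at least $1/\nu$, so there are at most $\nu R$ rounds. Since $|U(G_t)|\le2\nu(G_t)$, each round contributes at most 2 to the sum over vertices of the durations in step 2. Hence $|U|\le4\nu$ on every run.

**Support.** Fix a covered edge $u\to v$ of $G^\star$, and take $F\ni G^\star$ from Lemma 1(b). If $G_t\notin F$, Lemma 1(a) gives a covered edge of $G_t$ that $F$ opposes. By the choice of $G_t$, the specialist $F$ is outvoted on that edge. Lemma 3 therefore applies with
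$$\alpha_t=\mathbb 1\{G_t\notin F\}/\nu(G_t).$$
Except with probability $\beta/(2d)$, the rounds with $G_t\in F$ have total duration greater than $R/2$, and then $u,v\in U$. A union bound gives $U(G^\star)\subseteq U$ with probability at least $1-\beta/2$.

**Insertion.** Since $\Gamma[U]$ is chordal, its vertices can be listed so that the earlier neighbors of each vertex form a clique. Suppose all insertions before that of $v$ were correct, and let its earlier neighbors be $u_1\to\dots\to u_j$. There is nothing to do if $j=0$. Otherwise acyclicity gives a position $p^\star\in\{0,\dots,j\}$ such that $u_i\to v$ exactly when $i\le p^\star$.

Create one fresh specialist per position, predicting on all checks $(u_i,v)$. In each of $2R$ rounds, take a weighted median position $p$. Ask uniformly among those of $(u_p,v)$ and $(u_{p+1},v)$ that exist, and apply (1). Finally, insert $v$ at the most frequent median.

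If $p\ne p^\star$, the correct specialist is outvoted on one of these checks. Apply Lemma 3 with $\alpha_t=\frac12\mathbb 1\{p\ne p^\star\}$. Except with probability $\beta/(2d)$, more than $R$ of the medians equal $p^\star$. Thus all insertions succeed with probability at least $1-\beta/2$.

**Output and cost.** When both steps succeed, $G^\star$ agrees with the learned orientation, which includes all its covered edges. By (F1), no other member agrees with it. The number of checks is at most $\nu R+4\nu\cdot2R=9\nu R$.

If $\beta\le1/(3d)$, then $\log(2d^2/\beta)\le3\log(1/\beta)$ and $\log(1/(2.4\beta))\ge\frac12\log(1/\beta)$. Theorem 1 at a target with $\nu(G)=\nu$ gives the matching lower bound. ∎

### A.4 Adaptive stopping

*Proof of Theorem 3.* Set
$$J=\left\lceil\frac{\log(1/\beta)}{\log(1/\lambda)}\right\rceil,\qquad h=\left\lceil\frac{\log(4d)}{\log(1/\lambda)}\right\rceil.$$
An *attempt* first runs Algorithm 1 with error $1/4$, obtaining $\hat G$ in $O_\eta(\nu\log d)$ checks. Each covered edge of $\hat G$ then receives a counter starting at zero. The counter rises by one on a response agreeing with $\hat G$ and falls by one otherwise.

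At levels $j=1,\dots,J$, take these edges in turn and check each until its counter reaches $j$. Abandon the attempt if a counter reaches $-h$. Accept $\hat G$ if all levels finish. Repeat independent attempts until one accepts.

A walk that steps up with probability $1-\eta$ ever falls $x$ below its start with probability $\lambda^x$. Its expected time to rise by $x$ is $x/\gamma$.

**Wrong proposal.** By (F1), some counter has drift $-\gamma$. Acceptance has probability at most $\lambda^J\le\beta$, and level $j$ is entered with probability at most $\lambda^{j-1}$. At that level each edge takes at most $(j+h)/\gamma$ checks in expectation. The expected cost of the test is at most
$$\frac\nu\gamma\sum_{j\ge1}(j+h)\lambda^{j-1}=O_\eta(\nu\log d).$$

**Correct proposal.** Abandonment has probability at most $d\lambda^h\le1/4$. Abandonment at level $j$ has probability at most $d\lambda^{j-1+h}\le\lambda^{j-1}$, and leaves every counter at most $j$. The sum of the counters has drift $\gamma$ per check. By Wald's identity, the expected cost of the test is at most
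$$\frac{\nu(G^\star)}\gamma\Big(J\Pr\{\text{accept}\mid\hat G=G^\star\}+\sum_{j\ge1}j\lambda^{j-1}\Big).$$

**Repeated attempts.** An attempt accepts with some probability $a\ge9/16$. The overall error is at most $(\beta/4)/a\le\beta$. One attempt has expected cost at most $a\,\nu(G^\star)J/\gamma+O_\eta(\nu\log d)$. Multiplying by the expected number $1/a$ of attempts gives (4). ∎

### A.5 The lower bound for information gain

*Proof of Theorem 4.*

**Construction.** For $i=1,\dots,m$, put $k_i=m+8i$. Within a stage we write $k$ for $k_i$. Stage $i$ has a clique $S_i=\{s_1,\dots,s_k\}$, called its *hub*. An *arm* of length $\ell$ consists of new vertices $a_1,\dots,a_\ell$, each joined to its $k$ predecessors in the sequence
$$s_1,\dots,s_k,a_1,\dots,a_\ell.$$
Attach $m$ *decoy* arms of length $m^5$. Also attach a *lower* and an *upper* arm of length $k+1$, each of which is itself a maximal clique.

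For $i\ge2$, identify the last $k_{i-1}$ vertices of the upper arm of stage $i-1$ with the last $k_{i-1}$ vertices of the lower arm of stage $i$. Call this shared clique $Z_i$. Nine vertices of that lower arm lie outside $Z_i$.

The resulting graph $\Gamma_0$ is connected and chordal. Its maximal cliques are the windows of $k+1$ consecutive vertices in the arm sequences. To obtain a clique tree, join consecutive windows, connect the first windows of each stage by $m+1$ edges, and join the two short arms at each $Z_i$. Label each tree edge by the intersection of its cliques. Only hubs occur more than once as labels.

Each stage has at most $2m^6$ vertices. Add isolated vertices until $d=m^9$, and let $\mathcal M$ be the set of all moral orientations.

The components of $\Gamma_0-S_i$ are the $m$ decoys, a component $\Lambda_i$ containing the lower arm, and a component $\Upsilon_i$ containing the upper arm. The graph $\Gamma_0-Z_i$ has two components, its lower and upper sides. For each of these separators, every separator vertex has a neighbor in every component.

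**Step 1: separators.** An induced path in a moral orientation has no collider. If its first edge points forward, all its edges do. In particular, a connected moral orientation has a unique source.

Let $S$ be one of the separators above. Say that a component $C$ *enters* $S$ if some edge points from $C$ to $S$. If $s\in S$ has no parent in $C$, shortest paths within $C\cup\{s\}$ show that all of $C$ descends from $s$. This has two consequences.

- **(S1)** If $C$ does not enter $S$, every vertex of $C$ descends from every vertex of $S$.
- **(S2)** If $C$ enters $S$, the last vertex of $S$ has a parent in $C$, since otherwise there would be a cycle. Parent sets are cliques, so at most one component enters $S$.

When $C$ does not enter $S$, acyclicity and the clique condition can be checked separately for $C$ and for $\Gamma_0-C$. The edges meeting $C$ can then be oriented independently of the others.

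**Step 2: rigidity.** Consider the subgraph induced by one stage, or by a hub and one arm. Rooting its clique tree shows that it can be grown from any $k$-clique $Z$ by adding vertices whose earlier neighbors form a $k$-clique.

Suppose no edge of this subgraph enters $Z$. All in-degrees are at most $k$, and there are $k$ edges outside $Z$ per added vertex. Every added vertex therefore has in-degree exactly $k$, so the last one is a sink. Deleting it and repeating shows that *all edges not inside $Z$ follow the growth order*.

In particular, an arm that does not enter its hub is oriented away from it. We also obtain two statements by joint induction on $i$.

- **(R1)** If the lower side does not enter $Z_i$, all edges meeting that side are determined.
- **(R2)** If $\Lambda_i$ does not enter $S_i$, all edges meeting $\Lambda_i$ are determined.

For $i=1$, (R2) is the statement about arms. For (R1), rigidity determines stage $i-1$ outside $Z_i$ and orients its lower arm away from its hub. Then (R2) for $i-1$ applies. For (R2) with $i\ge2$, the lower arm of stage $i$ points away from $S_i$, so its first vertex has edges into $Z_i$. By (S2), the lower side does not enter $Z_i$, and (R1) applies.

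**Step 3: counting.** By (E), a nonempty clique with no incoming edge extends to a maximal clique with no incoming edge. Applying this to the source and using rigidity, a subgraph from Step 2 with $r$ maximal cliques has at most $r(k+1)!$ moral orientations.

Let $n_i$ count the moral orientations of the union of stages $1,\dots,i$, with $n_0=0$. Let $n_i^-$ count those of $S_i\cup\Lambda_i$. The separator arguments apply within both induced subgraphs.

If the lower side does not enter $Z_i$, (R1) shows that the orientation is determined by its restriction to stage $i$. Otherwise $Z_i$ has no incoming edge within stage $i$. The only maximal clique of that stage containing $Z_i$ is the lower arm, which therefore has no incoming edge within the stage. By rigidity, each orientation of the earlier stages then has at most $9!$ completions. Thus
$$n_i\le2m^6(k_i+1)!+9!\,n_{i-1},\qquad n_i^-\le(k_i+1)(k_i+1)!+9!\,n_{i-1}.$$
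We have $k_i!/(k_{i-1}+1)!\ge m^7$. For large $m$, induction gives $9!\,n_{i-1}\le k_i!$ and $n_i\le3m^6(k_i+1)!$. Hence $n_i^-\le100m^2k_i!$.

Let $W_i$ be the set of possible orientations of the edges meeting $\Upsilon_i$ when $\Upsilon_i$ does not enter $S_i$. Define two kinds of subsets of $\mathcal M$.

- $B_i$ contains the members in which $\Lambda_i$ enters $S_i$.
- For a decoy $C$ of stage $i$ with first vertex $a_1$, the set $B_C$ contains the members with $a_1\to s_k\to\dots\to s_1$.

By Steps 1 and 2, these sets factor as $B_i=X_i\times W_i$ and $B_C=X_C\times W_i$. Here $X_i$ consists of orientations of $S_i\cup\Lambda_i$, and $X_C$ of orientations of $S_i\cup C$. All remaining edges are determined. Moreover,
$$|X_i|\le100m^2k_i!,\qquad |X_C|\ge(m^5-k_i)\,k_i!.\tag{6}$$
For the second bound, choose one of the $m^5-k$ maximal cliques inside $C$. Order it in any of the $k!$ ways that put its highest-indexed vertex first, and grow the orientation from it. The result has $a_1\to s_k\to\dots\to s_1$, and different cliques give different sources.

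**Step 4: the covered-edge number.** An orientation beginning with a largest clique has at least $k_m=9m$ covered edges.

For the upper bound, fix a moral orientation of $\Gamma_0$. Every maximal clique equals $\mathrm{Pa}(z)\cup\{z\}$ for its last vertex $z$, and such a $z$ has no outgoing covered edge. The number of tails of covered edges is therefore at most the number of vertices minus the number of maximal cliques. Stage $i$ contributes $k_i$ to this difference, and the identification at $Z_i$ subtracts $k_{i-1}$. So there are at most $k_m=9m$ tails.

Let $u$ be a tail and put $S=\mathrm{Pa}(u)\cup\{u\}$. Each head of a covered edge leaving $u$ is the source of its component of $\Gamma_0-S$. These heads therefore lie in different components.

Suppose there are three heads, and for each head $v$ choose a maximal clique containing $S\cup\{v\}$. Every label on the tree path between two of these cliques contains $S$. Some label equals $S$, since otherwise the two heads would be connected outside $S$. One tree edge cannot lie on all three paths. Thus $S$ is a repeated label, and so it is a hub.

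In that case the last vertex $u$ of the hub has no parent outside it. By (S2), no component enters the hub, so it contains the unique source. Hubs are disjoint, so at most one tail has more than two outgoing covered edges. That tail has at most $m+2$. Hence $\nu\le2\cdot9m+m=19m$.

**Step 5: targets and a likely event.** Define $\mathcal T$ by the following topological orders. Start with the lower arm of stage 1 in any order. In each stage, follow the lower arm by $s_k,\dots,s_1$, and then by the other arms in increasing index order. At each later stage, first complete the lower arm by listing its nine new vertices in a fixed order.

Earlier neighbors always form a clique, so this gives $(k_1+1)!$ members of $\mathcal M$. They differ only inside the first lower arm, which has no incoming edge and lies in every $\Lambda_i$.

Fix $G^\star\in\mathcal T$. For $x\in X_i$, take the likelihood ratio of $x$ to $G^\star$ on the responses so far to checks with both endpoints in $S_i$. Let $Y_i$ be the sum of these ratios over $X_i$. Under $G^\star$, this is a nonnegative martingale starting at $|X_i|$. By Ville's inequality and a union bound, with probability at least $1-1/m$,
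$$Y_i\le m^2|X_i|\quad\text{for all stages and all times}.\tag{7}$$

A uniformly random check has both endpoints in $\Gamma_0$ with probability at most $4/m^4$. With probability at least $1-4/m^2\ge1-1/m$, no exploration check in the first $T$ rounds does so. We work on the intersection of these two events, which has probability at least $1-2/m$.

**Step 6: decoys come first.** A check $(u,v)$ with both endpoints in $\Gamma_0$ *touches* a component $C$ of $\Gamma_0-S_i$ if $u\in C$, or if $u\in S_i$ and $v\in C$. We claim that AHA cannot touch $\Lambda_i$ for the first time while two decoys $C,C'$ of stage $i$ are untouched.

Suppose none of $\Lambda_i,C,C'$ has been touched. On $B_i\cup B_C$, each past check behaves in one of the following ways.

- If it has an isolated endpoint, its answer is NO.
- If it starts in $\Upsilon_i$, its answer depends only on the $W_i$ coordinate.
- If it starts in another decoy of stage $i$, its answer is constant by rigidity.
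- If it goes from $S_i$ to $\Upsilon_i$ or to another decoy of stage $i$, its answer is YES by (S1).
- If it lies within $S_i$, every member of $B_C$ agrees with $G^\star$ on it.

The constant factors and the sum over $W_i$ cancel from the posterior ratio. By (6) and (7), for large $m$,
$$\frac{\pi(B_i)}{\pi(B_C)}=\frac{Y_i}{|X_C|}\le\frac{100m^4}{m^5-9m}<1.$$
The same holds for $C'$.

By (R2) and (S1), a check touching $\Lambda_i$ has a constant answer outside $B_i$. Its minority mass is at most $\pi(B_i)$. In contrast, the check $(a_1,s_k)$ for the decoy $C$ has answer YES on $B_C$ and NO on $B_{C'}$. Its minority mass is at least $\min\{\pi(B_C),\pi(B_{C'})\}>\pi(B_i)$. It therefore has strictly larger information gain, which proves the claim.

**Step 7: the budget.** Each check touches at most one decoy in the whole graph. After $T<m(m-1)$ checks, some stage $i$ still has two untouched decoys. By Step 6, $\Lambda_i$ has never been touched, so no check asked distinguishes two members of $\mathcal T$.

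All members of $\mathcal T$ then have equal posterior mass, which is at most $1/|\mathcal T|\le1/m!$. If the target is drawn uniformly from $\mathcal T$, it remains uniform given any transcript that distinguishes no two of them. Every output rule therefore has average success probability at most $2/m+1/m!$ over $\mathcal T$. ∎
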